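# The Kolmogorov barrier for local reduced bases: analytic moving fronts and dictionary-based approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Balabanov and Nouy proposed to replace libraries of local reduced spaces by a dictionary from which a basis is selected online, and argued that this should pay off for transport problems with many parameters. We compare the two approaches for solutions in $L^2$ of a $d$-dimensional domain, $d\ge2$, that are smooth except for a jump in the $k$-th derivative across analytic fronts moved by $p$ parameters. Under a rank condition on this motion, we prove that the best library of $M$ subspaces of dimension $r$, with $M$ a power of $r$, has error $(r^{1/d}M^{1/p})^{-k-1/2+o(1)}$. Thus no adaptive refinement or clustering improves on the exponent of a uniform partition of the parameter set.

The rank condition is generic for $p\ge d$. In the plane it holds whenever $p\ge2$ parameters move an arc of the front independently. Under this condition, dictionaries converge with a strictly better exponent than all libraries of the same storage $r^\nu$, $\nu>1$, if and only if $p>d$. We determine the dictionary exponent exactly for $\nu\le 2d/(d-1)$ and bound it from below for larger $\nu$. The dictionaries we construct are explicit and do not consist of snapshots.

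## 1 Introduction

Let $u(\mu)$ solve a parameter-dependent equation
$$A(\mu)u(\mu)=b(\mu),\qquad \mu\in\mathcal P\subset\mathbb R^p,$$
and let $\mathcal M=\{u(\mu):\mu\in\mathcal P\}$. A projection-based reduced model looks for $u(\mu)$ in a space of small dimension $r$ prepared offline. If one space serves all parameters, the accuracy is limited by the Kolmogorov width $d_r(\mathcal M)$. This width decays slowly when a singularity moves with the parameter [2, 11, 16], an obstruction known as the Kolmogorov barrier. See [14] for a recent survey.

A standard remedy is to store a library of $M$ spaces and to choose one of them online, as in $hp$-refinement [10] and clustering methods [22]. The limit of all such methods is Temlyakov's nonlinear width $d_r(\mathcal M;M)$ [20]. Upper bounds for elliptic problems are given in [5].

Balabanov and Nouy [1] proposed instead to store $K$ vectors and to select $r$ of them online. They introduced the dictionary-based width $\sigma_r(\mathcal M;K)$ and showed that its decay is preserved under superposition. They argued that libraries lack this property, and that dictionaries are therefore preferable for multiple transport phenomena and for many parameters. Their example separating the two widths is a union of subspaces rather than the solution set of a transport problem.

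Proving such an advantage requires a lower bound for arbitrary libraries. The general bounds known to us do not suffice. The inequality $d_r(\mathcal M;M)\ge d_{rM}(\mathcal M)$ holds equally for dictionaries with the same storage. Bounds through entropy numbers [17, 20] give no algebraic rate, since these numbers decay exponentially for a Hölder map of finitely many parameters. Rim and Welper [18] study a different, entropy-based benchmark for nonlinear reduced models of transport.

### 1.1 Contributions and outline

We consider piecewise smooth solutions with analytic fronts, and write $s=k+1/2$, where $k$ is the order of the derivative that jumps. Our main result bounds the set of parameters on which a single reduced space can be accurate. Under the rank condition of Definition 2.1, near a nondegenerate parameter and up to arbitrarily small powers, it says the following:

> A space of dimension $r$ has error at most $\varepsilon$ only on a parameter set whose volume is at most that of a cube of side $r^{1/d}\varepsilon^{1/s}$.

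Nothing is assumed about the space or about the shape of this set. The bound yields the exact exponent of $d_r(\mathcal M;r^\nu)$. For $\nu=0$ it gives the linear exponent $s/d$, which for flat fronts appears in [19]. For a front that is a single graph, we show that the rank condition is also necessary for the formula to hold for all $\nu$.

We then compare libraries with dictionaries. The dictionary used is a version of wedgelets [8] and surflets [7], and the idea of its construction is not new. Combined with the lower bound, it shows that under the rank condition dictionaries are polynomially better exactly when $p>d$.

Section 2 describes the setting. Section 3 treats libraries and Section 4 treats dictionaries. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $U=L^2(D)$ and $\mathcal P=[-1,1]^p$. We write $|\cdot|$ for the maximum norm of a vector and for the Lebesgue measure of a set. Cardinalities such as $r^\nu$ are rounded up, and $o(1)$ refers to $r\to\infty$ with the problem and $\nu$ fixed.

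### 2.1 Widths

The library width and the dictionary-based width are
$$d_r(\mathcal M;M)=\inf_{\dim W_1,\dots,\dim W_M\le r}\ \sup_{u\in\mathcal M}\ \min_i\ \operatorname{dist}(u,W_i),$$
$$\sigma_r(\mathcal M;K)=\inf_{\#\mathcal D\le K}\ \sup_{u\in\mathcal M}\ \min_{S\subset\mathcal D,\ \#S\le r}\operatorname{dist}(u,\operatorname{span}S),$$
where the $W_i$ are subspaces of $U$ and $\mathcal D\subset U$. We set $d_r(\mathcal M)=d_r(\mathcal M;1)$. A library stores $rM$ vectors, and
$$d_{rM}(\mathcal M)\le\sigma_r(\mathcal M;rM)\le d_r(\mathcal M;M).\tag{1}$$

### 2.2 Solutions with moving fronts

Fix an integer $k\ge0$ and put $s=k+1/2$. Let $H$ be the Heaviside function and $t_+^k=t^kH(t)$. Throughout, we assume that
$$u(z;\mu)=u_0(z;\mu)+\sum_{i=1}^l u_i(z;\mu)\,\psi_i(z;\mu)_+^k .\tag{2}$$
Here the $u_i$ are $C^\infty$ and the $\psi_i$ are real-analytic near $\overline D\times\mathcal P$, and $\nabla_z\psi_i\ne0$ wherever $\psi_i=0$. The sets $\{\psi_i(\cdot;\mu)=0\}$ are the fronts.

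For instance, let $\partial_tu+\beta(z,t;\mu)\cdot\nabla u=0$, where $\beta$ is analytic with a globally defined flow. If the initial datum has the form (2), so does the solution at any later time. Write $z=(x,y)\in\mathbb R^{d-1}\times\mathbb R$. The shear flow $\beta=(0,\sum_i\mu_if_i(x))$, with analytic $f_i$, is affine in $\mu$ and carries $H(y)$ to $H(y-\sum_i\mu_if_i(x))$ at time one.

### 2.3 The rank condition

Let $\mu^*$ be an interior point of $\mathcal P$. A *piece* at $\mu^*$ is an open box $X\times T\subset D$, in suitably rotated coordinates $(x,y)$, on which for $\mu$ near $\mu^*$
$$u=w+v\,(y-\phi(x;\mu))_+^k .\tag{3}$$
Here $w$ and $v$ are smooth in $(z,\mu)$, $v$ does not vanish, and $\phi$ is analytic with values in $T$. There is a piece around every point of $D$ that lies on exactly one front and at which the corresponding $u_i$ is nonzero.

On a piece, the linear map
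$$\pi_x=\partial_\mu(\phi,\nabla_x\phi)(x;\mu^*):\mathbb R^p\to\mathbb R^d$$
describes how the parameters change the position and slope of the front above $x$. For a subspace $V\subset\mathbb R^p$, put
$$\rho(V)=\max_{x\in X}\dim\pi_xV .$$

**Definition 2.1.** A number $\lambda$ is *admissible* if there are finitely many pieces at a common $\mu^*$, with rank functions $\rho_i$, and weights $\lambda_i>0$ with $\sum_i\lambda_i=\lambda$, such that
$$\dim V\le\sum_i\lambda_i\rho_i(V)\quad\text{for every subspace }V\subset\mathbb R^p.\tag{4}$$
The manifold $\mathcal M$ is *balanced* if $p/d$ is admissible.

Testing (4) with $\mathbb R^p$ and with a line gives $\lambda\ge\max(p/d,1)$. In particular, a balanced manifold has $p\ge d$.

**Proposition 2.2.** Let $p\ge2$.

1. If the functions $f_i=\partial_{\mu_i}\phi(\cdot;\mu^*)$, $1\le i\le p$, are linearly independent on some piece, then $p/2$ is admissible. If moreover $d=2$, then $\mathcal M$ is balanced.
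2. If $p\ge d$ and, on some piece, the $d\times d$ minors of $\pi_x$ are linearly independent functions of $x$, then $\mathcal M$ is balanced. This holds for almost every choice of the values and gradients of the $f_i$ at $\binom pd$ given distinct points.
3. Suppose that the parameters form $l$ disjoint groups of size $d$, and that $\psi_i$ depends only on the $i$-th group. If, at a common $\mu^*$, each front has a piece on which some $\pi_x$ has rank $d$, then $\mathcal M$ is balanced.

*Proof.* See the Appendix.

## 3 Approximation with libraries

### 3.1 The region of validity of a reduced space

**Theorem 3.1.** Let $\lambda$ be admissible and let $\eta>0$. There are a cube $B\subset\mathcal P$ around $\mu^*$ and a constant $C$ such that, for all $r\ge1$, all subspaces $W\subset U$ of dimension at most $r$, and all $0<\varepsilon\le1$,
$$\big|\{\mu\in B:\operatorname{dist}(u(\mu),W)\le\varepsilon\}\big|\le C\,r^{\lambda+\eta}\,\varepsilon^{p/s-\eta}.$$

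*Proof.* See the Appendix.

The difficulty is that this parameter set may be irregular at every scale, and that its fronts may be tangent to one another in many places. We extract from it a large subset, together with one small window, in which any two fronts are separated either in position or in slope. The singularities of the corresponding solutions are then almost orthogonal, so that $W$ can capture only $O(r)$ of them.

The extraction applies a Brascamp–Lieb inequality [3] at each scale. The induction on scales follows the pattern of [4, 13], and tracking a projection scale by scale is an idea familiar from fractal geometry [15]. Taking many generic points to obtain Brascamp–Lieb data is a device used in decoupling theory, for example in [12].

**Corollary 3.2.** If $\lambda$ is admissible, then for every $\eta>0$ there is $c>0$ such that
$$d_r(\mathcal M;M)\ge c\,(r^\lambda M)^{-s/p-\eta}\qquad\text{for all }r,M\ge1.$$
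The same bound holds for the root mean square error over $\mathcal P$ of any such library.

*Proof.* See the Appendix.

By Proposition 2.2(1), the factor $M^{-s/p}$ is present in every dimension as soon as $p\ge2$ parameters move one piece independently. The mean square version covers local POD spaces.

### 3.2 The exact rate

A uniform partition of $\mathcal P$ gives the following bound, with no rank condition.

**Proposition 3.3.** For every $\nu\ge0$, we have $d_r(\mathcal M;r^\nu)\le r^{-s(1/d+\nu/p)+o(1)}$.

*Proof.* See the Appendix.

Together with Corollary 3.2 for $\lambda=p/d$, this gives the exact exponent.

**Theorem 3.4.** If $\mathcal M$ is balanced, then for every $\nu\ge0$,
$$d_r(\mathcal M;r^\nu)=r^{-s\left(\frac1d+\frac\nu p\right)+o(1)}.\tag{5}$$

The rank condition cannot be weakened for a single graph.

**Proposition 3.5.** Let $D=X\times T$ be a box, and let $u=u_0+u_1(y-\phi(x;\mu))_+^k$ be of the form (2), with $u_1$ nowhere zero and $\phi$ taking values in $T$. Then (5) holds for all $\nu\ge0$ if and only if $\mathcal M$ is balanced.

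*Proof.* See the Appendix.

When the condition fails, the proof produces a better library from strongly anisotropic parameter cells.

## 4 Dictionary-based approximation

### 4.1 An explicit dictionary

A library has to anticipate the shape of the whole front. A dictionary can store short segments separately and combine them online. As in [7], we describe each segment by a Taylor polynomial whose higher coefficients are quantized more coarsely.

Let $e_1\le e_2\le\cdots$ be the degrees of the monomials in $d-1$ variables. Thus $e_1=0$, $e_2=\dots=e_d=1$, and $e_i\ge2$ for $i>d$. Put
$$E_n=\frac{e_1+\dots+e_n}{d-1}.$$

**Proposition 4.1.** Suppose that each $\psi_i$ depends on at most $p'$ of the parameters, where $p'\ge d$. Then for $\nu\ge1$,
$$\sigma_r(\mathcal M;r^\nu)\le r^{-s\,a(\nu)+o(1)},\qquad a(\nu)=\min_{d\le n\le p'}\frac{\nu-1+E_n}{n}.$$
Moreover, $a(\nu)\ge c\,\nu^{1/d}$, where $c>0$ depends only on $d$.

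*Proof.* See the Appendix.

### 4.2 Comparison at equal storage

A library that stores $r^\nu$ vectors has $r^{\nu-1}$ spaces. In the balanced case its best exponent is $s(1/d+(\nu-1)/p)$.

**Theorem 4.2.** Let $\mathcal M$ be balanced and let $\nu>1$.

1. If $p=d$ or $\nu\le 2d/(d-1)$, then $\sigma_r(\mathcal M;r^\nu)=r^{-s\nu/d+o(1)}$.
2. If $p=d$, then $\sigma_r(\mathcal M;r^\nu)$ and $d_r(\mathcal M;r^{\nu-1})$ have the same exponent. If $p>d$, there is $c>0$ such that for all large $r$,
$$\sigma_r(\mathcal M;r^\nu)\le r^{-c}\,d_r(\mathcal M;r^{\nu-1}).$$

*Proof.* See the Appendix.

For $d=2,3$, the first assertion covers the values $\nu=2,3$ suggested in [1]. The table gives the exact exponents for a balanced planar jump with twelve parameters, the number used in the advection benchmark of [1].

| Stored vectors | $r$ | $r^2$ | $r^3$ | $r^4$ |
|---|---|---|---|---|
| Best library | $1/4$ | $7/24$ | $1/3$ | $3/8$ |
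| Best dictionary | $1/4$ | $1/2$ | $3/4$ | $1$ |

The last dictionary entry is the familiar rate of wedgelets and curvelets [6, 8]. A library needs $r^{19-o(1)}$ vectors to reach it.

For several independent transport phenomena, we obtain both exponents for every $\nu$.

**Corollary 4.3.** In the setting of Proposition 2.2(3), for all $\nu\ge1$,
$$\sigma_r(\mathcal M;r^\nu)=r^{-\frac sd\nu+o(1)},\qquad d_r(\mathcal M;r^{\nu-1})=r^{-\frac sd\left(1+\frac{\nu-1}{l}\right)+o(1)}.$$

*Proof.* See the Appendix.

An example is given by $l$ independently translated bodies with analytic boundaries, each having a piece of nonzero Gaussian curvature. To reach the exponent that $M$ spaces give for one body, a library needs $M^{l+o(1)}$ spaces. This is the growth anticipated in [1, Section 4.1].

## 5 Conclusion

For balanced analytic fronts, libraries of local reduced spaces suffer from the curse of dimensionality however they are constructed, and their exponent is given by (5). Dictionaries reach any algebraic rate with a size exponent independent of the number of parameters. At equal storage $r^\nu$, $\nu>1$, they have a strictly better exponent precisely when $p>d$.

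Two limitations remain. For $p>d$ and $\nu>2d/(d-1)$, we have not proved that Proposition 4.1 is sharp, except in the setting of Corollary 4.3. Also, our results concern best approximation. They do not show that a dictionary of snapshots, or the greedy online solver of [1], attains these rates.

## Appendix. Proofs of propositions and theorems

Constants may depend on the problem and on auxiliary exponents, but not on $r$, $M$, $\varepsilon$, $h$, $W$ or $\mu$.

### Proof of Proposition 2.2

(1) Identify a subspace $V$ with the corresponding space of combinations of the $f_i$. A nonzero $V$ has $\rho(V)\ge1$. Suppose that $f,g\in V$ are independent and $\rho(V)=1$. Then $g\nabla f=f\nabla g$, so $f/g$ is constant on some open set, which contradicts analyticity. Hence $\rho(V)\ge\min(\dim V,2)$, and $\dim V\le\frac p2\rho(V)$.

(2) Let $\dim V=d$. By the Cauchy–Binet formula, $\det(\pi_x|_V)$ is a nontrivial linear combination of the maximal minors of $\pi_x$, so $\rho(V)=d$. Every subspace contains or is contained in one of dimension $d$. Hence $\rho(V)=\min(\dim V,d)\ge\frac dp\dim V$ for all $V$.

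For the last assertion, evaluate the minors at the given points. The determinant of the resulting square matrix is a polynomial in the entries of the maps $\pi_x$. It is nonzero when these maps are the $\binom pd$ coordinate projections, so it is nonzero almost everywhere.

(3) Here $\rho_i(V)$ is the dimension of the projection of $V$ onto the $i$-th group of parameters. Thus (4) holds with all $\lambda_i=1$, and $\lambda=l=p/d$. ∎

### Extraction of a subset with a bi-Lipschitz projection

We use the following result of Bennett, Carbery, Christ and Tao [3, Theorem 2.5], applied to linear maps onto their images. Let $\pi_j:\mathbb R^p\to\mathbb R^d$ and $0<c_j\le1$ be finitely many linear maps and weights such that
$$\dim V\le\sum_jc_j\dim\pi_jV\quad\text{for every subspace }V.\tag{6}$$
Then there is $C_0$ such that
$$\int_{\mathbb R^p}\prod_jF_j(\pi_j\mu)^{c_j}\,d\mu\le C_0\prod_j\Big(\int_{\mathbb R^d}F_j\Big)^{c_j}\tag{7}$$
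for all nonnegative $F_j$ that are constant on the unit lattice cubes.

**Lemma A.1.** Assume (6), put $\Lambda=\sum_jc_j$, and let $0<\eta<1$. There are $\kappa,C>0$ with the following property. Let $\Omega$ be a measurable subset of a cube of side at most one, and let $0<\delta\le1$. Call a subset of $\Omega$ *$j$-good* if its distinct points satisfy
$$|\mu-\mu'|\ge\delta,\qquad |\pi_j(\mu-\mu')|\ge\kappa|\mu-\mu'|.\tag{8}$$
If, for every $j$, all $j$-good subsets have at most $N$ points, then $|\Omega|\le C\delta^{p-\eta}N^\Lambda$.

*Proof.* After rescaling the maps, we may assume $|\pi_j\mu|\le|\mu|$. Put $C_1=C_04^{d\Lambda}$, choose an integer $R\ge2$ with $R^\eta\ge C_1$, and set $\kappa=1/R$.

Let $b$ be the side of the cube. The case $\delta>b$ is trivial. Otherwise choose $J\ge0$ with $\delta\le bR^{-J}<R\delta$, and subdivide the cube $J$ times, each time into $R^p$ children. For a cube $Q$ of this tree, let $n_j(Q)$ be the largest size of a $j$-good subset of $\Omega\cap Q$. We claim that, for $Q$ of depth less than $J$,
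$$\sum_{Q'\text{ child of }Q}\ \prod_jn_j(Q')^{c_j}\le C_1\prod_jn_j(Q)^{c_j}.\tag{9}$$

Let $b'\ge\delta$ be the side of the children, and tile $\mathbb R^d$ by lattice cubes $Z$ of side $b'$. Let $F_j(Z)$ be the maximum of $n_j(Q')$ over the children with $\pi_jQ'\cap Z\ne\emptyset$, or zero if there is none. Viewed as a function on $\mathbb R^d$, it satisfies $F_j(\pi_j\mu)\ge n_j(Q')$ for $\mu\in Q'$. By (7), rescaled, the left side of (9) is at most
$$C_0\prod_j\Big(\sum_ZF_j(Z)\Big)^{c_j}.$$

Split the cubes $Z$ into $4^d$ classes according to their lattice indices modulo 4. Fix one class. For each $Z$ in it with $F_j(Z)>0$, choose a maximizing child and a largest $j$-good subset of that child. Distinct cubes of the class are at least $3b'$ apart, and each $\pi_jQ'$ has diameter at most $b'$. Points $\mu,\mu'$ chosen for different cubes therefore satisfy
$$|\mu-\mu'|\ge|\pi_j(\mu-\mu')|\ge b'\ge|\mu-\mu'|/R .$$
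So the union of the chosen subsets is $j$-good. This gives $\sum_ZF_j(Z)\le4^dn_j(Q)$ and proves (9).

Iterating (9), at most $C_1^JN^\Lambda$ cubes of depth $J$ meet $\Omega$. Since $C_1^J\le R^{J\eta}\le\delta^{-\eta}$, we obtain $|\Omega|\le(R\delta)^p\delta^{-\eta}N^\Lambda$. ∎

### Proof of Theorem 3.1

We may assume $\eta<1$.

**Step 1: choice of the points.** For each piece in (4), let $\mathcal F$ be the span of the minors of $\pi_x$ of all sizes. This is a finite-dimensional space of analytic functions on $X$. Let $n_0$ bound its dimension for all pieces.

For almost every choice of $n>n_0$ points in $X$, each nonzero element of $\mathcal F$ vanishes at no more than $n_0$ of them. Indeed, the determinant of a basis of $\mathcal F$ evaluated at $\dim\mathcal F$ points is a nonzero analytic function of these points. Fix such a choice on each piece.

If $\rho_i(V)>0$, some minor of $\pi_x|_V$ of size $\rho_i(V)$ is a nonzero element of $\mathcal F$, by the Cauchy–Binet formula. Hence $\dim\pi_xV=\rho_i(V)$ at no fewer than $n-n_0$ of the points.

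Give each point of the $i$-th piece the weight $\lambda_i/(n-n_0)$. Enumerate all points as $x_j$, with weights $c_j$ and maps $\pi_j$. Then (4) implies (6). For large $n$ we have $c_j\le1$ and $\Lambda\le\lambda+\eta$. Let $\kappa$ be given by Lemma A.1.

**Step 2: choice of the windows.** Choose closed cubes $X_j$ around $x_j$, and a closed cube $B$ of side at most one around $\mu^*$, so small that (3) applies and
$$\|\partial_\mu(\phi,\nabla_x\phi)(x;\mu)-\pi_j\|\le\kappa/2\quad\text{on }X_j\times B.$$
Here $\phi$ belongs to the piece of $x_j$, and the norm is the operator norm for $|\cdot|$.

Let $\Omega\subset B$ be the set in the theorem. Put
$$h=(C_2\varepsilon)^{1/s},\qquad\delta=h^{1-\eta},$$
with $C_2$ fixed in Step 4. We may assume that $h$ is small, since the theorem is trivial for $\varepsilon$ bounded below.

Let $S\subset\Omega$ be $j$-good, with $N$ points. Separation gives $N\le Ch^{-p}$. We shall prove that $N\le2r$.

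For distinct $\mu,\mu'\in S$, put $\Delta=|\mu-\mu'|$ and $\varphi=\phi(\cdot;\mu)-\phi(\cdot;\mu')$. Each derivative of $\varphi/\Delta$ is uniformly bounded on $X_j$. Moreover, $(\varphi,\nabla\varphi)$ stays within $\kappa\Delta/2$ of $\pi_j(\mu-\mu')$. By (8), one of the following holds throughout $X_j$:

- (a) $|\varphi|\ge\kappa\Delta/2$;
- (b) $|\partial_{x_i}\varphi|\ge\kappa\Delta/2$ for one fixed coordinate $i$.

**Step 3: almost orthogonal test functions.** Choose an integer $A$ with $\eta A\ge p+k+1$. The functions $1,t,\dots,t^{A-1},t_+^k$ are linearly independent on $(-1,1)$. So there is $\omega\in C_c^\infty(-1,1)$ with
$$\int t^a\omega(t)\,dt=0\quad(0\le a<A),\qquad\int t_+^k\,\omega(t)\,dt=1.$$
Fix a nonzero $\chi\ge0$ in $C_c^\infty(\operatorname{int}X_j)$, and set
$$\tau_\mu(x,y)=h^{-1/2}\chi(x)\,\omega\Big(\frac{y-\phi(x;\mu)}h\Big).$$
These functions are supported in the piece and bounded in $U$.

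For a function $g$, put $\Theta_g(t)=\int\chi(x)\,g(x,\phi(x;\mu)+t)\,dx$. Then $\langle g,\tau_\mu\rangle=h^{1/2}\int\omega(t)\Theta_g(ht)\,dt$. When $\Theta_g$ is smooth, the vanishing moments give
$$|\langle g,\tau_\mu\rangle|\le Ch^{1/2+A}\sup_{|t|\le h}|\Theta_g^{(A)}(t)|.\tag{10}$$
The smooth term $w$ in (3) therefore contributes $O(h^{1/2+A})$. For the diagonal terms we get
$$h^{-s}\langle u(\mu),\tau_\mu\rangle=\int\chi(x)\,v(x,\phi(x;\mu);\mu)\,dx+O(h),\tag{11}$$
which is bounded away from zero because $v$ does not vanish.

Now let $\mu'\ne\mu$, and take for $g$ either the singular term of $u(\mu')$ or $h^{1/2}\tau_{\mu'}$. In both cases
$$\Theta_g(t)=\int b(x,t)\,G(t+\varphi(x))\,dx,$$
where $G(t)=t_+^k$ or $G(t)=\omega(t/h)$. The function $b$ has uniformly bounded derivatives and vanishes for $x\notin\operatorname{supp}\chi$.

In case (a), we have $|\varphi|\ge2h$ for small $h$. For $|t|\le h$, the function $G(t+\varphi(x))$ is then either identically zero or equal to $(t+\varphi(x))^k$. So $\Theta_g^{(A)}=O(1)$.

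In case (b), replace the coordinate $x_i$ by $\xi=\varphi(x)/\Delta$, and denote the other coordinates by $x'$. This change of variables is injective on the cube $X_j$, and its inverse has uniformly bounded derivatives. We obtain
$$\Theta_g(t)=\int\tilde b(\xi,x',t)\,G(t+\Delta\xi)\,d\xi\,dx'=\int\tilde b(\xi-t/\Delta,x',t)\,G(\Delta\xi)\,d\xi\,dx',$$
where $\tilde b$ is smooth, with uniformly bounded support and derivatives. Since $G$ is uniformly bounded on the relevant range, $|\Theta_g^{(A)}|\le C\Delta^{-A}$.

As $h/\Delta\le h^\eta$, inequality (10) gives in both cases
$$h^{-s}|\langle u(\mu'),\tau_\mu\rangle|+|\langle\tau_{\mu'},\tau_\mu\rangle|\le Ch^{p+1}.\tag{12}$$

**Step 4: the rank argument.** Consider the $N\times N$ matrix
$$\mathbf G=\big(h^{-s}\langle u(\mu'),\tau_\mu\rangle\big)_{\mu,\mu'\in S}.$$
By (12) and $N\le Ch^{-p}$, its off-diagonal part has spectral norm $O(h)$. By (11), all its singular values are at least some $c>0$ for small $h$. Likewise, the Gram matrix of the $\tau_\mu$ has bounded norm, so
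$$\sum_{\mu\in S}|\langle g,\tau_\mu\rangle|^2\le C\|g\|^2\qquad(g\in U).$$

Let $\widetilde{\mathbf G}$ be obtained by replacing each $u(\mu')$ by its orthogonal projection onto $W$. It has rank at most $r$, so the Eckart–Young theorem yields
$$c^2(N-r)\le\|\mathbf G-\widetilde{\mathbf G}\|_F^2\le CN\varepsilon^2h^{-2s}=CN/C_2^2 .$$
The constants $c$ and $C$ do not depend on $C_2$. Choosing $C_2^2=2C/c^2$ gives $N\le2r$.

Lemma A.1 now gives
$$|\Omega|\le C\,r^{\lambda+\eta}\,\varepsilon^{(1-\eta)(p-\eta)/s}.$$
Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎

### Proof of Corollary 3.2

Apply Theorem 3.1 with a small $\eta$ and with $C\ge|B|$. Define $\varepsilon$ by $CMr^{\lambda+\eta}\varepsilon^{p/s-\eta}=|B|/2$. Any $M$ spaces of dimension at most $r$ then leave an error greater than $\varepsilon$ on at least half of $B$. Since $\lambda\ge1$,
$$\varepsilon\ge c\,(r^\lambda M)^{-(1+\eta)/(p/s-\eta)}.$$
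Both assertions follow, as $\eta$ is arbitrary. ∎

### A reduction for the upper bounds

The implicit function theorem and a partition of unity in $(z,\mu)$ express (2) as a smooth function plus finitely many terms
$$v(z;\mu)\,(y-\phi(x;\mu))_+^k.\tag{13}$$
In each term, $v$ is smooth with compact support in a box $X\times T\times B$, and $\phi$ is analytic near $\overline X\times\overline B$. The function $\phi$ depends on the same parameters as the corresponding $\psi_i$.

Fix $0<\eta<1$. Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $r^{\eta/(2d)}$ in each variable, on a large cube. Then $\dim\mathcal T\le Cr^{\eta/2}$. This space approximates the smooth term and the functions $v\,(y-\phi)^k$, uniformly in $z$ and $\mu$, faster than any power of $r$.

Say that a space $Y$ *resolves the front at scale $h$* for the parameter $\mu$ if it contains a function with values in $[0,1]$ that equals $H(y-\phi(x;\mu))$ whenever $x\in X$ and $|y-\phi(x;\mu)|>Ch$. The exceptional strip has volume $O(h)$, and $v\,(y-\phi)^k=O(h^k)$ on it. Hence, if $h$ is at least a fixed power of $1/r$, the term (13) lies within $Ch^s$ of $\operatorname{span}(\mathcal T\cdot Y)$. It therefore suffices to resolve the fronts.

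### Proof of Proposition 3.3

Divide $\mathcal P$ into at most $r^\nu$ cubes of side $\delta\asymp r^{-\nu/p}$. Put $n=\lceil r^{(1-\eta)/d}\rceil$ and $h=\delta/n$.

Consider a term (13) and a cube $Q$ that meets $B$, and fix $\mu_0\in Q\cap B$. For $\mu\in Q\cap B$, the function $\phi(\cdot;\mu)-\phi(\cdot;\mu_0)$ and its gradient are smaller than $C\delta$.

Divide $X$ into $n^{d-1}$ equal boxes. Divide the range of $y-\phi(x;\mu_0)$ into $O(n)$ intervals of length $h$ covering $[-C\delta,C\delta]$, and two half-lines. This gives $O(n^d)$ cells. On any cell where $y-\phi(x;\mu)$ does not have constant sign, it is $O(h)$. So the indicators of the cells resolve the front at scale $h$.

Use the same cubes $Q$ for all terms. For each cube we obtain a space of dimension $O(r^{1-\eta/2})\le r$ with error $O(h^s)$. Letting $\eta\to0$ proves the claim. ∎

### A covering lemma

The next estimate is of the Vitushkin–Yomdin type [21]. "Definable" means definable in the structure $\mathbb R_{\rm an}$, which is generated by polynomials and by restrictions of analytic functions to compact boxes. We use two standard facts about it [9]. The members of a definable family have a uniformly bounded number of connected components. A definable image under an analytic map of rank at most $q$ has dimension at most $q$.

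**Lemma A.2.** Consider a definable family of sets $S\subset\mathbb R^n$ of dimension at most $q\le n$. If $S\subset\prod_i[-b_i,b_i]$ with $b_1\ge\dots\ge b_n$, then $S$ is covered by at most $C\prod_{i\le q}\max(1,b_i/h)$ cubes of side $h$. The constant $C$ depends only on the family.

*Proof.* The projections of $S$ onto $q+1$ coordinates have measure zero. We can therefore shift the grid of side $h$ so that $S$ meets no grid flat of codimension greater than $q$.

For each closed grid cube meeting $S$, take a face of least dimension that meets $S$. The set $S$ misses the relative boundary of this face. Its relative interior thus contains a connected component of the intersection of $S$ with the flat spanned by the face.

Each flat carries a bounded number of such components, and each face belongs to at most $2^n$ cubes. The number of grid flats of codimension at most $q$ that meet the box is at most $C\prod_{i\le q}\max(1,b_i/h)$. ∎

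### Proof of Proposition 3.5

Sufficiency is Theorem 3.4. Suppose that $\mathcal M$ is not balanced. Put $N=r^{1-\eta}$ and $h=N^{-2p}$, and divide $\mathcal P$ into cubes of side comparable to $h^{1/2}$.

At the center $\mu_c$ of each cube there is a subspace $V$, of dimension $a$ and rank $\rho=\rho(V)$, with $a>p\rho/d$. By analyticity, this rank is the same on every piece. Put $n=N^{1/\rho}$ if $\rho\ge1$, and $n=N^p$ if $\rho=0$. When $\rho\ge1$ we have $a/\rho-p/d\ge1/d^2$. In both cases,
$$n\le h^{-1/2},\qquad n^\rho\le N,\qquad n^a\ge N^{p/d+1/d^2}.$$

Cut each cube by a grid of side $nh$ along $V$ and side $h$ along $V^\perp$. The total number of parameter cells is at most
$$Ch^{-p}N^{-p/d-1/d^2}=CN^\nu,\qquad \nu=2p^2-\frac pd-\frac1{d^2}.$$

Fix $\mu_0$ in a cell, and let $\Phi(x)$ be the orthogonal projection of $\nabla_\mu\phi(x;\mu_c)$ onto $V$. For $\mu$ in the same cell, Taylor's formula gives
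$$y-\phi(x;\mu)=nh\,\big(\xi-\gamma\cdot\Phi(x)\big)+O(h),\qquad\xi=\frac{y-\phi(x;\mu_0)}{nh},$$
where $\gamma\in V$ is bounded and depends only on $\mu$.

The map $(t,x)\mapsto t\Phi(x)$ has rank at most $\rho$. The unit vectors in the directions of $(\xi,\Phi(x))$ therefore form a set of dimension at most $\rho$, which belongs to a definable family indexed by $(\mu_c,V)$. By Lemma A.2, it can be split into $O(n^\rho)$ parts of diameter $O(1/n)$.

For a large constant $C$, partition the strip $|\xi|\le C$, up to a null set, according to the part containing this direction. Add the two regions outside the strip. On any of these sets where $\xi-\gamma\cdot\Phi(x)$ does not have constant sign, it is $O(1/n)$. Their $O(N)$ indicators thus resolve the front at scale $h$.

For large $r$, we obtain at most $r^\nu$ spaces of dimension at most $r$, with error $O(r^{-2ps(1-\eta)})$. Formula (5) would give the exponent $s\big(2p-1/(pd^2)\big)$, which is smaller when $\eta$ is small. So (5) fails for this $\nu$. ∎

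### Proof of Proposition 4.1

Let $m=d-1$ and $0<a<a(\nu)$. Put
$$h=r^{-a},\qquad\ell=\max\big(h,\ r^{-(1-\eta)/m}\big).$$
Fix an integer $q\ge p'$, independent of $r$, with $\ell^q\le h$.

For a term (13), divide $X$ into $O(\ell^{-m})$ boxes $I$ of side at most $\ell$, with centers $x_I$. Set
$$\theta_I(\mu)=\Big(\frac{\ell^{\deg\beta}}{\beta!}\,\partial_x^\beta\phi(x_I;\mu)\Big)_{\deg\beta<q},\qquad P_{I,\theta}(x)=\sum_\beta\theta_\beta\Big(\frac{x-x_I}\ell\Big)^\beta .$$
If $|\theta-\theta_I(\mu)|\le h$, then $P_{I,\theta}=\phi(\cdot;\mu)+O(h)$ on $I$.

The sets $\theta_I(B)$ belong to a definable family indexed by $(x_I,\ell)$. They have dimension at most $p'$ and lie in a box with sides $C\ell^{e_i}$. By Lemma A.2, and since $\ell\ge h$, each has an $h$-net of size at most
$$C\prod_{i\le p'}\max(1,\ell^{e_i}/h)=C\max_{d\le n\le p'}\ell^{mE_n}h^{-n}.$$

The dictionary consists of a basis of $\mathcal T$ and of its products with the functions $\mathbf 1_I(x)H(y-P_{I,\theta}(x))$, for all terms, boxes and net points. Selecting one nearest net point in each box resolves the front at scale $h$. This gives error $O(h^s)$ with $O(r^{\eta/2}\ell^{-m})\le r$ vectors.

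The size of the dictionary is at most
$$Cr^{\eta/2}\max_{d\le n\le p'}\ell^{m(E_n-1)}h^{-n}.$$
If $\ell=h$, the maximum is attained at $n=d$ and equals $r^{ad}$, with $ad<\nu$. Otherwise its $n$-th term is $r^{an-(1-\eta)(E_n-1)}$, and $an-E_n+1<\nu$. In both cases the size is at most $r^\nu$ for small $\eta$ and large $r$. Letting $a\to a(\nu)$ proves the first assertion.

For the second, note that $i\le(e_i+1)^m$, so $E_n/n\ge cn^{1/m}$ for $n\ge d$. Since also $E_n\ge1$,
$$\frac{\nu-1+E_n}n\ge\max\Big(\frac\nu n,\ cn^{1/m}\Big)\ge c'\nu^{1/d}.\qquad∎$$

### Proof of Theorem 4.2

Theorem 3.4 for a single space gives
$$\sigma_r(\mathcal M;r^\nu)\ge d_{r^\nu}(\mathcal M)=r^{-s\nu/d+o(1)}.\tag{14}$$
Apply Proposition 4.1 with $p'=p$. We have $E_d=1$ and $E_n\ge1+2(n-d)/(d-1)$. Therefore
$$\frac{\nu-1+E_n}{n}\ge\frac{\nu+\frac{2}{d-1}(n-d)}{d+(n-d)}\ge\min\Big(\frac\nu d,\frac2{d-1}\Big).$$
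Thus $a(\nu)=\nu/d$ if $p=d$ or $\nu\le2d/(d-1)$. With (14), this proves the first assertion. Comparison with (5) settles the case $p=d$ of the second.

Let $p>d$. For $d\le n\le p$, we have $E_n/n\ge1/d$, strictly if $n>d$, and $(\nu-1)/n\ge(\nu-1)/p$, strictly if $n<p$. Hence $a(\nu)>1/d+(\nu-1)/p$. The conclusion follows from (5). ∎

### Proof of Corollary 4.3

The manifold is balanced, with $p=ld$, so the library exponent follows from (5). The dictionary exponent follows from (14) and Proposition 4.1 with $p'=d$. ∎
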